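# The Linear-Quadratic Rate for Convex–Concave Control Games with Unknown Compact Curvature Requires Randomization

Claude

*Autonomous unpublished manuscript*

*Abstract*—The conjugate gradient method profits from the decay of the eigenvalues of a linear-quadratic control problem without being told the system. This paper determines how much of that ability can survive in nonquadratic minimax problems. The payoff is convex–concave on a Hilbert space. Its second variation is bounded by a fixed but unknown operator with eigenvalues at most $j^{-a}$, and the admissible controls lie in known bounded convex sets. Only evaluations of the payoff and its gradient are counted.

Linear systems with smooth state costs give $a=2$. For this value, and up to logarithmic factors, the best worst-case error after $k$ evaluations is $k^{-3}$ on linear-quadratic games. On nonquadratic games it is $k^{-3}$ for randomized methods but $k^{-11/4}$ for deterministic methods. If the game is replaced by a general monotone operator, the deterministic error is $k^{-8/3}$. Upper and lower bounds with matching exponents are proved for every $a>1$.

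## I. Introduction

Lasdon, Mitter, and Waren [1] sought a rapidly convergent method for optimal control that needs only objective values and gradient trajectories. They analyzed its rate on linear-quadratic problems and took these as a guide to the general case. The speed of conjugate gradients on such problems was later explained by compactness. Krylov methods exploit decaying eigenvalues automatically, with no knowledge of the eigenvectors [2], [3].

It is natural to ask whether any gradient method can keep this speed when the problem is not quadratic. This paper answers the question for minimax problems, which arise in zero-sum differential games and when constraints are handled by multipliers. A randomized method keeps the linear-quadratic rate, up to logarithms. Every deterministic method loses a power of the number of evaluations, and that power is determined exactly.

For general smooth convex–concave problems, extragradient methods have error $O(1/k)$ [4], and this order is optimal [5]. Faster rates are known under additional structure. Liu *et al.* [6] adapt to the spectrum in minimization, for quadratic objectives or objectives with Lipschitz Hessian. Loginov *et al.* [7] treat convex minimization in known mismatched geometries. Karmarkar, O'Carroll, and Sidford [8] improve on $1/k$ for bilinear matrix games. These results do not cover nonquadratic games with an unknown compact curvature bound. Shugart and Altschuler [9] showed that quadratic minimax problems are easier than the corresponding variational inequalities by a constant factor. For deterministic methods on the classes studied here, the gap is polynomial.

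The algorithm borrows the separating step of [10], the center-of-gravity method (see [13]), and the accuracy certificates of [11]. The idea of learning a direction whenever a proximal step fails is used in [8]. Lemma 2 is a consequence of the transportation formula of [12]. The lower bounds start from standard chain examples [5], [13], [14].

Two arguments are new. The first bounds the number of directions that must be learned in a nonquadratic problem (Section III). The second shows that, on finitely many points, a difficult linear-quadratic game can coincide with a nonquadratic game whose curvature bound has much smaller eigenvalues outside a small subspace (Section IV).

## II. Minimax Algorithm

### A. Problem Formulation

Let $H_1,H_2$ be infinite-dimensional real separable Hilbert spaces of controls, and let $H=H_1\times H_2$. Let $U=U_1\times U_2$, where $U_p$ is a nonempty closed convex subset of the unit ball of $H_p$. Consider

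$$\min_{u_1\in U_1}\ \max_{u_2\in U_2}\ J(u_1,u_2), \tag{1}$$

where $J$ is differentiable and convex–concave on all of $H$. Its gradient trajectory $g=(\nabla_1J,-\nabla_2J)$ is monotone, that is, $\langle g(u)-g(u'),u-u'\rangle\ge0$.

Fix $a>1$. It is assumed that some compact positive semidefinite operator $A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, satisfies

$$|\langle g(u)-g(u'),h\rangle|\le\|u-u'\|_A\|h\|_A\quad(u,u',h\in H),\qquad \lambda_j\le j^{-a}. \tag{2}$$

Here $\|h\|_A^2=\langle Ah,h\rangle$. In particular, $g$ is 1-Lipschitz.

For example, let each player steer a finite-dimensional linear system with bounded coefficients, and let

$$J=\phi(x_1(1),x_2(1))+\int_0^1 c(t,x_1(t),x_2(t))\,dt,$$

where $\phi$ and $c$ are convex–concave with uniformly Lipschitz gradients in the states. One may take $\|h\|_A^2$ to be a multiple of $|\delta x(1)|^2+\int|\delta x|^2dt$, where $\delta x$ is the state variation caused by $h$. The map $h\mapsto\delta x$ is bounded from $L^2$ into the Sobolev space of order one, so $\lambda_j=O(j^{-2})$. Thus (2) holds with $a=2$ after scaling $J$.

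The error of $\bar u\in U$ is the duality gap

$$\sup_{v\in U}\,[J(\bar u_1,v_2)-J(v_1,\bar u_2)]. \tag{3}$$

Monotone maps $g$ that satisfy (2) but need not come from a game will also be considered. For these the error is

$$\sup_{v\in U}\,\langle g(v),\bar u-v\rangle. \tag{4}$$

In a game, (4) is at most (3).

A method knows $U$, $a$, and $k$, but not $A$. It may evaluate $g$, and $J$ if there is one, at $k$ adaptively chosen points of $H$. Its storage and other computations are unrestricted. Let $E(k)$ be the infimum of the errors that a method can guarantee over a class of problems. For a randomized method, the guarantee must hold on each problem with probability at least $2/3$.

**Theorem 1**

For each $a>1$ there is a constant $C$ such that, for all large $k$,

$$k^{-\alpha}(\log k)^{-C}\le E(k)\le k^{-\alpha}(\log k)^{C}$$

in each of the following cases.

| Case | Problems satisfying (2) | Methods | $\alpha$ | $a=2$ |
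|---|---|---|---|---|
| (i) | games with quadratic $J$ | deterministic | $a+1$ | $3$ |
| (ii) | convex–concave games | randomized | $a+1$ | $3$ |
| (iii) | convex–concave games | deterministic | $a+1-\frac{a-1}{2a}$ | $11/4$ |
| (iv) | monotone maps | deterministic | $a+1-\frac{a-1}{a+1}$ | $8/3$ |

The upper bounds are proved in Section III and the lower bounds in Section IV. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on $a$.

### B. Algorithm

Let $N$ be an integer, large in terms of $a$. Put $L=\log N$ and $\Lambda=(3/N)^a$. In cases (i)–(iv), respectively, put

$$\ell=8\Lambda,\qquad L^3\Lambda,\qquad L^2N^{\frac{a-1}{2a}}\Lambda,\qquad L^4N^{\frac{a-1}{a+1}}\Lambda. \tag{5}$$

The target error is $\varepsilon=\ell/N$.

For a segment from $u$ to $u+\tau d$, with $\|d\|=1$ and $\tau>0$, call

$$f=[g(u+\tau d)-g(u)]/\tau$$

its *slope* and $\langle f,d\rangle$ its *curvature*.

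The algorithm stores a list of half-spaces, initially empty, and a finite-dimensional subspace $V$, initially zero. In cases (i)–(iii), adjoining a vector to $V$ means adjoining both players' components, so $V$ is always a product subspace. Let $P$ be the orthogonal projection onto $V$, and let

$$B=\ell(I-P)+(64/\ell)P.$$

Let $\gamma$ denote the centered Gaussian measure with variance $1/(36N)$ in each direction.

1. Let $z$ be the centroid of $\gamma$ restricted to the intersection of the stored half-spaces. It may be computed in any finite-dimensional space containing their normals, and does not depend on that space.

2. Let $\tilde z$ be the projection of $z$ onto $U$ in the norm $\|\cdot\|_B$. Compute
$$w=\arg\min_{v\in U}\left\{\langle g(\tilde z),v\rangle+\tfrac12\|v-z\|_B^2\right\}.$$

3. Call the step *successful* if
$$\|g(w)-g(\tilde z)\|_{B^{-1}}\le\tfrac12\max\{\|w-\tilde z\|_B,\sqrt\varepsilon\}. \tag{6}$$
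In that case put $q=g(w)-g(\tilde z)+B(z-w)$, and store $w$ and the half-space $\{v:\langle q,v-z\rangle\le0\}$. Otherwise enlarge $V$ as in Section II-C.

4. Stop if a successful step has $q=0$, or if the number of successful steps exceeds $3[36N+\dim V\log(8/\ell)]$. Otherwise return to Step 1.

On stopping, choose probability weights $\pi_i$ on the stored points $w_i$ to minimize

$$\sup_{v\in U}\sum_i\pi_i\langle g(w_i),w_i-v\rangle, \tag{7}$$

and return $\bar u=\sum_i\pi_iw_i$.

### C. Enlarging the Subspace

Suppose (6) fails. Let $h=w-\tilde z$, and let $r$ be the maximum in (6). Go from $\tilde z$ to $w$ by first adding $Ph$ and then adding the two players' components of $(I-P)h$ in turn. In case (iv), add $(I-P)h$ in one move.

The part of $g(w)-g(\tilde z)$ in $V$ has $B^{-1}$-norm at most $r/8$. So does the change of $g$ on the first move. Hence one of the later moves changes $(I-P)g$ by more than $\sqrt\ell\,r/8$. This move is a segment from $u$ to $u+\tau d$ whose slope $f$ satisfies

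$$d\perp V,\qquad \operatorname{dist}(f,V)>\ell/8,\qquad \sqrt{\ell\varepsilon}/8\le\tau\le3,\qquad\|u\|\le5. \tag{8}$$

In cases (i)–(iii), $d$ belongs to one player's space.

To *record* a pair $(d,f)$ means to list it and adjoin both vectors to $V$. In case (i), simply record $(d,f)$.

In the other cases, choose $j_0$ with $1\le2^{j_0}\tau\sqrt\Lambda<2$. Compute the slopes of the $O(L)$ segments

$$[u,\ u+2^j\tau d]\quad(0\le j\le j_0),\qquad [-Ld/\sqrt\Lambda,\ Ld/\sqrt\Lambda]. \tag{9}$$

- In cases (ii) and (iii), if one of these segments has curvature greater than $\Lambda$, adjoin its slope to $V$. Otherwise record $(d,f)$ with the label $K=\Lambda$.
- In case (iv), replace $f$ by the slope in (9) farthest from $V$. Record $(d,f)$ with the label $K=\operatorname{dist}(f,V)$.

The recorded directions $d$ are orthonormal. For every labeled pair, $K\ge\Lambda$ and all curvatures in (9) are at most $K$.

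Case (ii) uses additional random tests, performed separately for each player. Let $m$ be the least power of two with $m\ge NL^2$. Number that player's recorded pairs in order, and arrange $1,\dots,m$ in a binary tree of consecutive intervals. Each interval $I$ is assigned a subspace $W_I$, starting with $W_{\{i\}}=\operatorname{span}(d_i)$.

As soon as the subspaces of both halves $I_1,I_2$ of $I$ are available, set $W=W_{I_1}\oplus W_{I_2}$ and repeat the following test.

> Draw a standard Gaussian vector $\xi$ in $W$. If the segment $[0,L\xi/\sqrt\Lambda]$ has curvature at most $\Lambda$, the test passes. Otherwise adjoin its slope $f$ to $V$ and replace $W$ by $W\cap f^\perp$.

After $\lceil L^2\rceil$ consecutive passes, or when $W=0$, set $W_I=W$. If the root of either player's tree is completed, the algorithm *aborts* and returns any point of $U$.

## III. Convergence

**Theorem 2**

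If the algorithm stops in Step 4, its error is at most $\varepsilon$.

*Proof:* Suppose some $v\in U$ satisfies $\langle g(w),w-v\rangle\ge\varepsilon$ at every successful step. Optimality in Step 2 gives $\langle q,w-v\rangle\ge\varepsilon$.

Put $r=\max\{\|w-z\|_B,\sqrt\varepsilon\}$. Since $\|w-\tilde z\|_B\le\|w-z\|_B$, (6) gives $\|q\|_{B^{-1}}\le3r/2$ and

$$\langle q,z-v\rangle\ge\varepsilon+\|z-w\|_B^2-\tfrac12r^2\ge\tfrac12r^2\ge\tfrac13\sqrt\varepsilon\,\|q\|_{B^{-1}}.$$

In particular, $q\ne0$. Since $B$ only increases, $\langle q,z-v\rangle\ge\frac13\sqrt\varepsilon\|q\|_{B^{-1}}$ also holds for the final $B$.

Let there be $\nu$ successful steps, with normals $q_i$. Work in a finite-dimensional space containing $V$, $v$, and the $q_i$. The intersection of the half-spaces contains $v+\mathcal K$, where

$$\mathcal K=\{\xi:|\langle q_i,\xi\rangle|\le\tfrac13\sqrt\varepsilon\,\|q_i\|_{B^{-1}}\text{ for all }i\}.$$

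Let $\gamma'$ be the centered Gaussian measure with covariance $\varepsilon B^{-1}/36$. Each slab defining $\mathcal K$ has $\gamma'$-measure at least $0.95$. By Šidák's inequality [16], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The density of $\gamma$ is at least $(\ell/8)^{\dim V}$ times that of $\gamma'$. Finally, symmetry of $\mathcal K$ and $\|v\|^2\le2$ give $\gamma(v+\mathcal K)\ge e^{-36N}\gamma(\mathcal K)$. Therefore

$$\gamma(v+\mathcal K)\ge e^{-36N}(\ell/8)^{\dim V}(0.95)^\nu.$$

A cut through the centroid of a log-concave measure retains at most the fraction $1-1/e$ of its mass [15]. Hence the left side is at most $(0.64)^\nu$. Since $\log(0.95/0.64)>1/3$, this contradicts the stopping rule.

Thus no such $v$ exists. By the minimax theorem, the minimum of (7) is at most $\varepsilon$. This bounds (3) by convexity–concavity, and (4) by monotonicity. ∎

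It remains to count the failed steps.

### A. Volume and Curvature Estimates

Define $\|f\|_*=\sup\{\langle f,h\rangle:\|h\|_A\le1\}$. This is a Hilbert norm on the range of $A^{1/2}$, and (2) says that $\|g(u)-g(u')\|_*\le\|u-u'\|_A$.

Recall that the Gram determinant of a sequence is the product of the squared distances of each vector from the span of its predecessors.

**Lemma 1**

For vectors $f_1,\dots,f_s$ in the range of $A^{1/2}$,

$$\operatorname{Gram}(f_1,\dots,f_s)\le(3/s)^{as}\prod_i\|f_i\|_*^2. \tag{10}$$

Furthermore, in a game, consider segments with directions $d_i\in H_p$, slopes $f_i$, and curvatures greater than $\Lambda$. If $d_i\perp f_j$ whenever $j<i$, there are fewer than $N$ of them.

*Proof:* Write $f_i=A^{1/2}\zeta_i$ with $\|\zeta_i\|=\|f_i\|_*$. The map $A^{1/2}$ multiplies squared $s$-dimensional volumes by at most $\lambda_1\cdots\lambda_s\le(s!)^{-a}\le(3/s)^{as}$. Hadamard's inequality gives (10).

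For the second assertion, fix the other player's control. The $H_p$ component of $g$ is then the gradient of a convex function that is 1-smooth in $\|\cdot\|_A$. The standard cocoercivity inequality for such functions gives

$$\langle f_i,h\rangle^2\le\langle f_i,d_i\rangle\|h\|_A^2\qquad(h\in H_p).$$

Let $y_i$ be the $H_p$ component of $f_i/\sqrt{\langle f_i,d_i\rangle}$. It has dual norm at most one for the compression of $A$ to $H_p$, whose eigenvalues are also at most $j^{-a}$. Testing against $d_i$ shows that its squared distance from the span of the earlier $y_j$ exceeds $\Lambda$. For $s$ segments, (10) gives $\Lambda<(3/s)^a$, so $s<N$. ∎

The next lemma shows that a monotone Lipschitz map is nearly affine where its curvature is small.

**Lemma 2**

Let $g$ be monotone and satisfy (2). Let $X$ be a random vector with finite second moment and mean $\bar X$. Then

$$\|\mathbb Eg(X)-g(\bar X)\|_*^2\le4\,\mathbb E\langle g(X),X-\bar X\rangle. \tag{11}$$

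If $g(0)=0$, then also

$$\|\mathbb Eg(X)\|_*\le\|\bar X\|_A+2\sqrt{\mathbb E\langle g(X),X\rangle}. \tag{12}$$

*Proof:* Apply monotonicity to $X$ and $\bar X+h$, take expectations, and use (2). This gives

$$\langle\mathbb Eg(X)-g(\bar X),h\rangle\le\mathbb E\langle g(X),X-\bar X\rangle+\|h\|_A^2.$$

If $g(0)=0$, the same argument for $X$ and $h$ gives

$$\langle\mathbb Eg(X),h\rangle\le\mathbb E\langle g(X),X\rangle+\|\bar X\|_A\|h\|_A+\|h\|_A^2.$$

In each inequality, optimize over the length of $h$. ∎

Put $G(x)=\sqrt\Lambda\,[g(x/\sqrt\Lambda)-g(0)]$. This map is monotone, satisfies (2), and vanishes at zero. Although failures occur at different places, each can be transferred to a line through the origin.

**Lemma 3**

A recorded pair $(d,f)$ with label $K$ satisfies, for $|s|\le L$,

$$0\le\langle G(sd),sd\rangle\le2LK|s|,\qquad\|G(sd)-sf\|_*\lesssim(1+|s|)L\sqrt K. \tag{13}$$

For all $s$, it satisfies $\|G(sd)-sf\|_*\le2|s|$.

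*Proof:* The last bound follows from (2). The function $s\mapsto\langle G(sd),d\rangle$ is nondecreasing, vanishes at zero, and increases by at most $2LK$ on $[-L,L]$. This proves the first bound in (13).

Apply (11) to two-point distributions. On a segment of length $t$ and curvature at most $K$, the map differs from its affine interpolant by at most $t\sqrt K$ in $\|\cdot\|_*$. Consequently, consecutive slopes in the first family of (9) differ by at most $2\sqrt K$. If $\bar f$ is the slope of the last segment in (9), the same observation gives

$$\|G(sd)-s\bar f\|_*\le4L\sqrt K\qquad(|s|\le L). \tag{14}$$

Translate the segment with $j=j_0$ so that it starts at zero. By (2) and (8), its slope changes by at most $10\sqrt\Lambda$. The new slope is $G(sd)/s$ for some $s\in[1,2)$. Hence every slope in (9) is within $O(L\sqrt K)$ of $\bar f$. Together with (14), this proves the second bound in (13). ∎

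### B. Deterministic Methods

**Theorem 3**

In cases (i), (iii), and (iv), there are $O(NL)$ failed steps.

*Proof:* In case (i), $f_i=Md_i$, where $M$ is the linear part of $g$. Given $s$ recorded pairs, replace the $d_i$ by an orthonormal eigenbasis of the compression of $A$ to their span. The Gram determinant of their images is unchanged. Now (2), (8), and (10) give $\Lambda^{2s}<(3/s)^{2as}$, so $s<N$.

For the other cases, take $N$ recorded pairs in chronological order, with labels at most $K$. Suppose each $f_i$ has distance at least $\eta$ from the span of its predecessors. It will be shown that

$$\eta^2\lesssim N^{-a}\left(\frac{n^{1-a}}N+L^3nK\right)\qquad\text{for integers }1\le n\le2N^{1-1/a}. \tag{15}$$

Split $A=A'+A''$, where $A'$ carries the first $n$ eigenvalues. Then $\operatorname{tr}A''\le n^{1-a}/(a-1)$. Put

$$\theta=\frac{4n^{1-a}}{(a-1)N},\qquad b=n\lceil\log(1+1/\theta)\rceil\lesssim nL.$$

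Form at least $N/(2b)$ disjoint blocks of $b$ consecutive indices. Since the $d_i$ are orthonormal, at least $N/(4b)$ blocks satisfy $\sum\langle A''d_i,d_i\rangle\le\theta b$. On such a block, the matrix $(\delta_{ij}+\langle Ad_i,d_j\rangle/\theta)$ has determinant at most

$$(1+1/\theta)^n e^b\le e^{2b}.$$

This determinant is the product of the pivots

$$\min\Big\{\|c\|_2^2+\theta^{-1}\Big\|\sum_jc_jd_j\Big\|_A^2:\ c_i=1,\ c_j=0\text{ for }j>i\Big\},$$

where $c$ is supported in the block. All pivots are at least one, so at least half are at most $e^4$.

For at least $N/8$ indices $i$, there is therefore a vector $c$ whose last nonzero entry is $c_i=1$, with

$$\|c\|_1\lesssim\sqrt b,\qquad\Big\|\sum_jc_jd_j\Big\|_A\lesssim\sqrt\theta.$$

Let $X=\operatorname{sign}(c_j)d_j$ with probability $|c_j|/\|c\|_1$. Apply (12) to $G$ and use (13) at $s=\pm1$. The vector $\hat f_i=\sum_jc_jf_j$ then satisfies

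$$\|\hat f_i\|_*\lesssim\sqrt\theta+L\sqrt{bK}.$$

Since $c_i=1$, each $\hat f_i$ has distance at least $\eta$ from the span of the earlier $\hat f_j$. Applying (10) to these vectors proves (15).

In case (iii), take $K=\Lambda$, $\eta=\ell/8$, and $n=\lceil N^{1-1/a}\rceil$. Then (15) gives $\ell^2\lesssim L^3n\Lambda^2$, contrary to (5). So fewer than $N$ pairs are recorded. By Lemma 1, fewer than $2N$ failed steps record no pair.

In case (iv), the labels lie in $(\ell/8,1]$, which is covered by $O(L)$ intervals $(K/2,K]$ with $K>\ell/8$. Suppose one interval contains $N$ labels. Take $\eta=K/2$ and $n=\lceil N^{(a-1)/(a+1)}\rceil$. Then (15) gives

$$K^2\lesssim n^2\Lambda^2+L^3n\Lambda K.$$

Hence $K\lesssim L^3n\Lambda$, again contrary to (5). ∎

### C. Randomized Methods

The loss in (15) comes from $\|c\|_1$. Small curvature along individual directions controls only their convex combinations. The random tests also control Gaussian combinations, and this removes the loss.

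**Theorem 4**

In case (ii), the probability of aborting tends to zero as $N\to\infty$, uniformly over the class.

*Proof:* Fix a player $p$ and one level of that player's tree. The direction of any failed test at this level is orthogonal to the slopes of all earlier failed tests at this level. For the same interval, this holds by construction. For earlier intervals, those slopes entered $V$ before any $d_i$ of the current interval was found. By Lemma 1, fewer than $N$ tests fail at each level.

Thus only $O(m)$ subspaces are tested. Except with probability $O(m)(0.95)^{L^2}=o(1)$, every accepted nonzero subspace has pass probability at least $0.95$. Assume this event holds and that the root is completed. Fix the resulting subspaces. All expectations below refer to fresh Gaussian vectors.

*Curvature on the accepted subspaces.* Let $\beta$ be the convex function on $H_p$ whose gradient is the $H_p$ component of $G$, with $\beta(0)=0$. Then

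$$0\le\beta(x)\le\langle G(x),x\rangle\le\beta(2x),\qquad\beta(x)\le\tfrac12\|x\|^2.$$

For a standard Gaussian vector $\xi$ in $W_I$, the claim is that

$$\mathbb E\beta(4\xi)\lesssim L^2\Lambda|I|. \tag{16}$$

At a leaf this follows from (13) and the Gaussian tail bound. At another node with $W_I\ne0$, the pass probability and Markov's inequality for $\|\xi\|^2$ show that the closed convex set

$$\mathcal C=\{x\in W_I:\beta(Lx)\le20L^2\Lambda|I|\}$$

has Gaussian measure at least $0.9$. It contains the unit ball, since otherwise it would lie in a half-space of measure less than $0.85$. Hence $(L/4)\mathcal C$ contains the $(L/4-1)$-neighborhood of $\mathcal C$.

By Gaussian isoperimetry [17], the complement of that neighborhood has measure at most $\exp(-(L/4-1)^2/2)$, which decays faster than any power of $N$. On $(L/4)\mathcal C$ one has $\beta(4\xi)\le20L^2\Lambda|I|$. Off this set, use $\beta(4\xi)\le8\|\xi\|^2$ and the Cauchy–Schwarz inequality. This proves (16).

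Let $\xi=\xi_1+\xi_2$ be standard Gaussian in $W_{I_1}\oplus W_{I_2}$. Convexity gives

$$\mathbb E\langle G(\xi),\xi\rangle\le\tfrac12\mathbb E\beta(4\xi_1)+\tfrac12\mathbb E\beta(4\xi_2)\lesssim L^2\Lambda|I|. \tag{17}$$

*Linear approximations.* For a finite-dimensional subspace $W$ with standard Gaussian vector $\xi$, define

$$T_Wh=\mathbb E[\langle\xi,h\rangle G(\xi)]\qquad(h\in W).$$

This is the derivative of $\mathbb EG(\xi+sh)$ at $s=0$, so $\|T_Wh\|_*\le\|h\|_A$.

For a linear map $T$, write $|T|_W^2=\sum_j\|Th_j\|_*^2$, where the $h_j$ form an orthonormal basis of $W$. If $W'\subset W$, split $\xi=\xi'+\xi''$ orthogonally with $\xi'\in W'$. Bessel's inequality and (11) give

$$\begin{aligned}|T_W-T_{W'}|_{W'}^2&\le\mathbb E\,\big\|\mathbb E[G(\xi)\mid\xi']-G(\xi')\big\|_*^2\\&\le4\,\mathbb E\langle G(\xi),\xi''\rangle\le4\,\mathbb E\langle G(\xi),\xi\rangle.\end{aligned} \tag{18}$$

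The last step uses $\mathbb E\langle G(\xi),\xi'\rangle\ge0$, which follows from (11) conditionally on $\xi''$.

Define a linear map $T$ by $Td_i=f_i$, and put $\delta_I=|T-T_{W_I}|_{W_I}$. At the leaves, Lemma 3 gives $\delta_I\lesssim L\sqrt\Lambda$. At other nodes, apply (18) with $W=W_{I_1}\oplus W_{I_2}$ and with $W'$ equal to $W_{I_1}$, $W_{I_2}$, and $W_I$ in turn. By (17),

$$\delta_I\le\sqrt{\delta_{I_1}^2+\delta_{I_2}^2}+O\big(L\sqrt{\Lambda|I|}\big).$$

There are $O(L)$ levels. At the root, therefore, $\delta_I^2\lesssim L^4\Lambda m$.

*The volume contradiction.* Let $W$ consist of the vectors in the root subspace that are orthogonal to the first $N$ eigenvectors of $A$. Its dimension $m'$ satisfies

$$m-m'\le N\log_2m+N\lesssim m/L.$$

On $W$ one has $\|h\|_A^2\le\Lambda\|h\|^2$. Hence $|T|_W^2\lesssim L^4\Lambda m$.

Extend an orthonormal basis of $W$ to one of $\operatorname{span}(d_1,\dots,d_m)$. The images of the additional vectors under $T$ have squared norm at most $m$, because $\|f_i\|\le1$. Use (10) and the arithmetic–geometric mean inequality on the first $m'$ images. For a constant $C'$,

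$$(\ell/8)^{2m}\le\operatorname{Gram}(f_1,\dots,f_m)\le m^{m-m'}(C'L^4\Lambda^2)^{m'}.$$

Since $(m-m')/m=O(1/L)$, taking $m$th roots gives $\ell^2\lesssim L^4\Lambda^2$. This contradicts $\ell=L^3\Lambda$. ∎

In all four cases, the number of failed steps and the dimension of $V$ are $O(NL^2)$. There are thus $O(NL^3)$ successful steps, and $O(NL^4)$ evaluations including the random tests. Taking $N$ to be a small constant times $k/\log^4k$ proves the upper bounds of Theorem 1.

## IV. Linear Quadratic Case and Lower Bounds

Let $U$ be the product of the unit balls, and put $D=k+1$. Choose $D$ orthonormal vectors in each player's space, and let $x,y\in\mathbb R^D$ be the corresponding coordinates of the two controls. All examples depend only on these coordinates. In $L^2(0,1)$, they are the terminal states of systems $\dot x_j=b_j(t)u_1$ and $\dot y_j=c_j(t)u_2$.

Define $(Zx)_j=(x_j-x_{j-1})/2$, with $x_0=0$, and let $x^*=(1,\dots,1)/\sqrt D$. For $0\le\sigma\le\omega$, consider

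$$J_0(x,y)=\omega\langle Z(x-x^*),y\rangle+\frac\sigma2\|Z(x-x^*)\|^2-\frac\sigma2\|Z^Ty\|^2. \tag{19}$$

Its gradient trajectory $g_0$ has linear part

$$M=\omega S+\sigma S^TS,\qquad S(x,y)=(Z^Ty,-Zx).$$

The matrix $S$ is skew and $\|S\|\le1$.

Fix a deterministic method, and count its output as query $D$. After query $j$, choose the $j$th coordinate vectors orthogonal to all queries so far and to the earlier coordinate vectors. Since (19) couples only equal or neighboring indices, the answer to query $j$ involves only the vectors already chosen. The construction is therefore consistent, and the output $\bar u$ has $x_D=y_D=0$.

At the admissible point $v=(x^*,-x^*)$, direct substitution gives

$$\langle g_0(v),\bar u-v\rangle=\frac\omega{2D}-\frac\sigma{4D}\ge\frac\omega{4D}. \tag{20}$$

Take $\sigma=0$, $\omega=(2D)^{-a}$, and $A$ equal to $\omega$ times the coordinate projection. This proves the lower bound in case (i).

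### A. Deterministic Methods on Nonquadratic Problems

A much larger $\omega$ will now be used. The game (19) then violates (2), but it can be replaced by one that satisfies (2) and gives the same answers.

**Lemma 4**

There is an absolute constant $c_0\ge1$ with the following property. Let $D\ge3$ and $1\le n\le D$, and let $\mathcal P\subset\mathbb R^D$ be a nonempty set of at most $2D$ points. Then there are a finite convex function $\psi$ on $\mathbb R^D$ and an $n\times D$ matrix $\Gamma$ such that:

1. $\psi(p)=\frac12\|p\|^2$ and $p\in\partial\psi(p)$ for each $p\in\mathcal P$;
2. $\|\Gamma\|^2\le c_0D/n$;
3. whenever $q\in\partial\psi(z)$ and $q'\in\partial\psi(z')$,
$$\|z-z'\|^2\le2\|\Gamma(z-z')\|^2+\frac{c_0\log^2D}{n}\langle q-q',z-z'\rangle. \tag{21}$$

*Proof:* Let the unit vectors $h_j$ consist of the standard basis and all normalized differences of distinct points of $\mathcal P$. There are at most $5D^2$ of them. Put $s=1+1/\log(5D^2)$ and define the norm

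$$\mathcal N(z)=\min\Big\{\|c\|_s:\sum_jc_jh_j=z\Big\}.$$

The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex in $\|\cdot\|_s$ [18]. Taking minimizing representations shows that $\frac12\mathcal N^2$ is $(s-1)$-strongly convex in $\mathcal N$. The same is then true of

$$\psi(z)=\max_{p\in\mathcal P}\left\{\tfrac12\|p\|^2+\langle p,z-p\rangle+\tfrac12\mathcal N(z-p)^2\right\}.$$

Property 1 holds because $\mathcal N(p-p')\le\|p-p'\|$ on $\mathcal P$.

Let $\Gamma$ have independent centered Gaussian entries of variance $1/n$. The matrix deviation inequality [17, Theorem 9.1.1] states that, for a bounded set $\mathcal T$ and a standard Gaussian vector $\xi$,

$$\mathbb E\sup_{z\in\mathcal T}\big|\|\Gamma z\|-\|z\|\big|\lesssim n^{-1/2}\,\mathbb E\sup_{z\in\mathcal T}|\langle\xi,z\rangle|.$$

Since $\|c\|_1\le e\|c\|_s$, the unit ball of $\mathcal N$ lies in $e\operatorname{conv}\{\pm h_j\}$. Apply the inequality to this ball and to the Euclidean ball. By Markov's inequality, some $\Gamma$ satisfies both property 2 and

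$$\|z\|\le\|\Gamma z\|+O\big(\sqrt{(\log D)/n}\big)\,\mathcal N(z)\qquad\text{for all }z.$$

Strong convexity gives $\langle q-q',z-z'\rangle\ge(s-1)\mathcal N(z-z')^2$, and (21) follows. ∎

**Theorem 5**

Let $D\ge3$, $1\le n\le D$, $0<\sigma\le\omega$, and $\kappa=\sigma n/(2c_0\log^2D)$. Let $\lambda$ satisfy $\omega^2\le\lambda\kappa$.

Given any $D$ points of $\mathbb R^{2D}$, there is a monotone map $g$ that equals $g_0$ at these points and satisfies the first inequality of (2) for some $A$. All but $2n$ eigenvalues of $A$ equal $19\lambda$, and the rest are $O(\lambda+\sigma D)$.

If also $\sigma\le\lambda/3$, then $g$ can be chosen as the gradient trajectory of a convex–concave payoff that equals $J_0$ at the given points.

*Proof:* Apply Lemma 4 to the vectors $Zx$ and $Z^Ty$ obtained from the given points. Define

$$\Phi_1(x)=\frac\sigma2\left[\psi(Zx)-\tfrac12\|Zx\|^2\right],\qquad\Phi_2(y)=\frac\sigma2\left[\psi(Z^Ty)-\tfrac12\|Z^Ty\|^2\right],$$

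and let $\Phi=\Phi_1+\Phi_2$. Write $\partial\Phi$ for the subdifferential of its convex part plus the gradient of its quadratic part. At each given point, $\Phi_1=\Phi_2=0$ and $0\in\partial\Phi$.

Define the block diagonal matrix $A_0$ by

$$\|(x,y)\|_{A_0}^2=\lambda\|(x,y)\|^2+2\kappa\big(\|\Gamma Zx\|^2+\|\Gamma Z^Ty\|^2\big).$$

Put $M'=M^T$ for the first assertion, and $M'=-M$ for the second. In either case,

$$\langle(A_0+M')h,h\rangle-\frac\sigma2\|Sh\|^2\ge\tfrac12\|h\|_{A_0}^2. \tag{22}$$

Thus $A_0+M'+\partial\Phi$ is maximal monotone and strongly monotone. For each $u$ there is a unique $\hat u$ with

$$(A_0+M')(u-\hat u)\in\partial\Phi(\hat u). \tag{23}$$

Set

$$g(u)=g_0(\hat u)+A_0(u-\hat u).$$

At the given points $\hat u=u$, so $g=g_0$ there.

*The Lipschitz bound.* For two arguments, let $h$, $\hat h$, and $\Delta g$ be the differences of $u$, $\hat u$, and $g$. Put $\rho=h-\hat h$. By (23),

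$$\langle(A_0+M')\rho,\hat h\rangle=Q-\frac\sigma2\|S\hat h\|^2, \tag{24}$$

where $Q\ge0$ is $\sigma/2$ times the sum of the two pairings of subgradient differences of $\psi$.

Let $\Theta^2=\|\hat h\|_{A_0}^2+Q$. Applying (21) to both players gives $\kappa\|S\hat h\|^2\le\Theta^2$. Therefore

$$\|M\hat h\|_{A_0^{-1}},\ \|M^T\hat h\|_{A_0^{-1}}\le2\omega\|S\hat h\|/\sqrt\lambda\le2\Theta.$$

By (22) and (24),

$$\tfrac12\Theta^2\le\langle(A_0+M')h,\hat h\rangle\le3\Theta\|h\|_{A_0}.$$

Hence $\Theta\le6\|h\|_{A_0}$. Since $\Delta g=M\hat h+A_0(h-\hat h)$,

$$\|\Delta g\|_{A_0^{-1}}\le3\Theta+\|h\|_{A_0}\le19\|h\|_{A_0}.$$

Take $A=19A_0$. The eigenvalue assertion follows from property 2 of Lemma 4.

*Monotonicity.* Expanding and using (24) gives

$$\langle\Delta g,h\rangle=Q+\frac\sigma2\|S\hat h\|^2+\langle(M^T-M')\rho,\hat h\rangle+\|\rho\|_{A_0}^2.$$

This is nonnegative if $M'=M^T$. If $M'=-M$, the mixed term is $2\sigma\langle S\rho,S\hat h\rangle$, and the sum is nonnegative because $\lambda\ge2\sigma$.

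*The payoff.* Let $M'=-M$ and $R=\operatorname{diag}(I,-I)$. The matrix $R(A_0-M)$ is symmetric. Define

$$\Psi(u;\hat x,\hat y)=\tfrac12\langle R(A_0-M)(u-\hat u),u-\hat u\rangle+\Phi_1(\hat x)-\Phi_2(\hat y).$$

By (22), this is strongly convex in $\hat x$ and strongly concave in $\hat y$. Its saddle point is the solution of (23), which is continuous in $u$ by the bound on $\Theta$. Let $J(u)$ be $J_0(u)$ plus the saddle value.

If $u,u'$ have saddle points $(\hat x,\hat y)$ and $(\hat x',\hat y')$, the change in the saddle value lies between

$$\Psi(u';\hat x',\hat y)-\Psi(u;\hat x',\hat y)\quad\text{and}\quad\Psi(u';\hat x,\hat y')-\Psi(u;\hat x,\hat y').$$

Continuity of the saddle point shows that $J$ is differentiable, with

$$R\nabla J(u)=g_0(u)+(A_0-M)(u-\hat u)=g(u).$$

Monotonicity of $g$ makes $J$ convex–concave. At the given points the saddle value is zero. ∎

Run the deterministic method on (19), and apply Theorem 5 to the coordinates of its $k$ queries and of $v$. The method receives the same answers on the new problem, so (20) still bounds its error from below. Choose $\lambda=cD^{-a}$, with $c>0$ small in terms of $a$.

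In case (iii), take

$$n=\lfloor D^{1-1/a}\rfloor,\qquad\sigma=\lambda/3,\qquad\omega=\sqrt{\lambda\kappa}.$$

For large $D$ one has $\sigma\le\omega$. In case (iv), take

$$n=\lfloor D^{(a-1)/(a+1)}\rfloor,\qquad\sigma=\omega=\frac{\lambda n}{2c_0\log^2D}.$$

In both cases $\omega^2=\lambda\kappa$ and $\lambda+\sigma D\lesssim cn^{-a}$. Hence the eigenvalue bound in (2) holds. The resulting errors are, respectively, at least constant multiples of

$$\frac{D^{-a-1+\frac{a-1}{2a}}}{\log D}\qquad\text{and}\qquad\frac{D^{-a-1+\frac{a-1}{a+1}}}{\log^2D}.$$

### B. Randomized Methods

It remains to prove the lower bound in case (ii). Let $\delta>0$ be small. Let $\eta$ be the odd function whose derivative is $1$ on $[0,\delta]$, decreases linearly to $0$ on $[\delta,2\delta]$, and is $0$ thereafter. Let $\chi$ be even and continuously differentiable, with $\chi(0)=0$, $\chi''=2$ on $\delta<|s|<2\delta$, and $\chi''=0$ elsewhere. The function

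$$\vartheta(s,t)=st-\eta(s)\eta(t)+\chi(s)-\chi(t)$$

is convex–concave, because $|\eta''(s)\eta(t)|\le\chi''(s)$ almost everywhere. It vanishes on $[-\delta,\delta]^2$. Its gradient is $O(1)$-Lipschitz and differs from that of $st$ by $O(\delta)$. Put

$$J=\frac\omega2\left[\sum_{j=1}^D\vartheta(x_j,y_j)+\sum_{j=2}^D\vartheta(-x_{j-1},y_j)-\frac{y_1}{\sqrt D}\right].$$

This satisfies (2) for $\omega=cD^{-a}$ with $c$ small. Its gradient trajectory is within $O(\omega\delta\sqrt D)$ of that of (19) with $\sigma=0$.

Let $J^{(j)}$ retain only the terms whose indices are all at most $j$. Then $J=J^{(j)}$ near any point whose coordinates of index at least $j$ are smaller than $\delta$ in magnitude.

Simulate a randomized method by answering query $j$ with $J^{(j)}$, again counting the output as query $D$. The law of the first $j$ queries depends only on the coordinate vectors of index less than $j$. The inner products of any random vector with an orthonormal sequence tend to zero almost surely. The $j$th coordinate vectors can therefore be fixed, orthogonal to the earlier ones, so that the first $j$ queries all have $|x_j|,|y_j|<\delta$ with probability at least $1-1/(2D)$.

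With probability at least $1/2$, these events hold for every $j\le D$. The simulated run is then the true run on $J$, and its output has $|x_D|<\delta$. For sufficiently small $\delta$, the calculation in (20) gives an error of at least $\omega/(4D)$. This completes the proof of Theorem 1. ∎

## V. Conclusion

For convex–concave games satisfying (2) with an unknown operator, the linear-quadratic case predicts the optimal exponent of randomized methods. It overstates the exponent of deterministic methods by exactly $(a-1)/(2a)$, whatever their storage or line search. A deterministic method that treats the game only as a monotone operator has a worst-case guarantee that is weaker by a further power of $k$.

These results concern the number of evaluations. The algorithms store a growing number of trajectories, compute Gaussian centroids, and evaluate gradients outside the admissible set. No claim is made about their practical efficiency. The lower bounds use an unknown system whose state dimension grows with $k$. The optimal randomized exponent for general monotone maps is not determined here.
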